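# The high-resolution limit of least squares binary quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

The levels of a $k$-bit scaled binary quantizer are the signed sums of $k$ scalars. This format lies between fixed point and Lloyd's unconstrained quantizer. We study how much the optimal scalars can gain as $k\to\infty$.

For every density on $[-1,1]$ whose Lipschitz constant is below an absolute threshold, they gain nothing to leading order: the least squares error is $(1/3+o(1))4^{-k}$, as for fixed point. More generally, they lose a constant factor to Lloyd's quantizer on every non-Gaussian density with finitely many discontinuities, a finite moment of order above two, and an interval of strict monotonicity. For the Gaussian we prove a relative loss of $\Omega(k^{-1/2})$, and a constant loss when the levels do not cluster. Our constructions show that neither the flatness nor the monotonicity assumption can be dropped, and that the optimal error constant converges for continuous positive densities on a compact interval.

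## 1. Introduction

Writing weights and activations as sums of scaled sign vectors reduces inner products to XNor and bit-counting operations [1, 2]. The price is that $2^k$ levels must be placed using only $k$ parameters. Earlier work bearing on this price falls into three groups.

**Scaled binary quantization:** Pouransari, Tu and Tuzel [1] solve the least squares problem for one bit, two bits and ternary levels, under an arbitrary distribution. For larger $k$ they give a greedy algorithm, and they place the format between fixed point and Lloyd's quantizer. Guo et al. [3] bound the greedy squared error on $x\in\mathbb R^N$ by $(1-1/N)^k\|x\|^2$. LQ-Nets [4] use alternating minimization. These results leave open how well an exact solver could do.

**Unconstrained and uniform quantization:** The error of the best unconstrained quantizer [5] follows the Panter–Dite formula [6, 7, 8]. The best uniform quantizer is also well understood [9]. These two formats give the immediate lower and upper bounds for scaled binary quantization.

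**Structured formats:** Signed sums are a special case of direct sum codebooks, for which Barnes and Frost [10] derive optimality conditions. Zadeh and Constantinides [11] separate standard number formats from arbitrary alphabets by a constant factor. Their criterion is the worst-case angle, and they do not optimize over signed sums.

We know of no earlier evaluation of the optimal signed-sum error constant for a non-uniform density, and no earlier proof that it exceeds Lloyd's constant for smooth symmetric densities of bounded support.

### 1.1. Main contributions

- We find the exact error constant for all densities on $[-1,1]$ with a small Lipschitz constant. It is the fixed-point constant (Section 3.1).
- We show that Lloyd's constant is unattainable for the non-Gaussian densities described in the abstract (Section 3.2). We prove a weaker bound for the Gaussian (Section 3.3).
- We prove that the error constant has a limit for continuous positive densities on $[-1,1]$. We also construct quantizers that beat fixed point on some densities and match Lloyd's constant on certain step densities (Section 4).

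## 2. Scaled binary quantization at high resolution

Let $n=2^k$ and $v_1\ge\dots\ge v_k\ge0$. For $s\in\{-1,1\}^k$ put $S(s)=\sum_i v_is_i$. List the sign vectors as $s^1,\dots,s^n$ so that the **levels** $x_j=S(s^j)$ are nondecreasing, breaking ties arbitrarily. The intervals $[x_j,x_{j+1}]$ are the **gaps**.

For a density $p$, the least squares problem of [1, Section 3.2] is

$$D(v)=\int p(x)\min_j(x-x_j)^2\,dx,\qquad D_k(p)=\inf_v D(v).$$

If a distribution has a finite moment of some order above two, and $p$ is its absolutely continuous part, then the best $n$ unconstrained levels have error $(L(p)+o(1))n^{-2}$ [8, Theorem 6.2], where

$$L(p)=\frac1{12}\Big(\int p^{1/3}\Big)^3. \tag{1}$$

For a continuous density on $[-1,1]$, the fixed-point scalars $v_i=2^{-i}$ have error $(1/3+o(1))n^{-2}$. By Jensen's inequality, $L(p)<1/3$ unless $p$ is constant.

The symbols $\mathbb E$ and $\mathbb P$ refer to a uniform index $j$, or equivalently a uniform sign vector. Thus $S=x_j$ has variance $V=\sum v_i^2$. A random signed sum $W$ of variance $\sigma^2$ has $\mathbb EW^4\le3\sigma^4$, so the Paley–Zygmund inequality gives

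$$\mathbb P(W\le-\sigma/2)\ge3/32. \tag{2}$$

Our lower bounds use one symmetry. If two sign vectors agree in coordinate $i$, then **flipping** that coordinate in both moves their levels by $\pm2v_i$ and preserves their distance. A spacing used in one place must therefore recur elsewhere.

## 3. Lower bounds

### 3.1. Nearly flat densities

**Theorem 1.** *There is an absolute constant $c>0$ such that every density supported on $[-1,1]$ and $c$-Lipschitz on that interval satisfies*

$$4^kD_k(p)=\tfrac13+O(2^{-2k/3}).$$

To explain this, let $\rho$ be the largest length of a component of $[-1,1]\setminus\{x_1,\dots,x_n\}$. Put $u_j=n(x_{j+1}-x_j)/2$ if $j<n$ and the gap lies in $[-1,1]$, and $u_j=0$ otherwise. We measure the deviation from a uniform grid by

$$\delta=\mathbb E(u-1)^2+\rho.$$

**Proposition 2.** *Let $U$ be uniform on $[-1,1]$. There is an absolute constant $K\ge1$ such that, for all $k$ and $v$ and every 1-Lipschitz $\phi:\mathbb R\to[-1,1]$,*

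$$|\mathbb E\phi(S)-\mathbb E\phi(U)|\le K\delta.$$

For unconstrained levels the left side can have order $\sqrt\delta$. This is why Lloyd's quantizer profits from any non-uniformity: moving levels towards likely values gives a first-order gain at a second-order cost. For signed sums the gain is at most proportional to the cost, and the cost wins when $p$ is flat enough. Both statements are proved in Appendix A.

### 3.2. General densities

**Theorem 3.** *Let $p$ have finitely many discontinuities and a finite moment of some order above two. If $p$ is strictly monotone on some interval and is not a centered Gaussian, then*

$$\liminf_{k\to\infty}4^kD_k(p)>L(p).$$

This covers every log-concave density that is neither uniform nor Gaussian. It applies even when signed sums can reproduce the optimal distribution of levels, because they cannot also produce the required spacings. The proof is in Appendix B.

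### 3.3. The Gaussian density

Let $M(v)$ be the largest number of levels, counted with multiplicity, in an interval of length $2^{-k}$. The standard Gaussian has $L(p)=\sqrt3\pi/2$.

**Theorem 4.** *There are $c>0$ and $k_0$ such that, for the standard Gaussian, all $k\ge k_0$ and all $v$,*

$$4^kD(v)\ge\frac{\sqrt3\pi}{2}\left(1+\frac{c}{\min\{\sqrt k,\,M(v)\}}\right).$$

The proof is in Appendix C.

**Discussion:** Theorem 4 gives a constant loss only when $M(v)$ is bounded. We have not proved a constant loss for unrestricted Gaussian quantizers.

## 4. Constructions

### 4.1. Existence of the limit

A good quantizer can be converted into one with any sufficiently larger number of bits and almost the same error constant. Appendix D gives this construction and proves the following.

**Theorem 5.** *If $p$ is continuous and positive on $[-1,1]$ and zero elsewhere, then $Q(p)=\lim_{k\to\infty}4^kD_k(p)$ exists.*

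### 4.2. Interlaced grids

Fix $0<t<1$ and put $h=2(1+t)/n$. The $k-1$ scalars $h/2,h,\dots,2^{k-3}h$ generate a grid of step $h$ filling an interval of length $1+t$. Choose the remaining scalar $a=(1-t)/2+O(h)$ so that $2a\in h(\mathbb Z+\frac12)$.

Up to $O(h)$, the two translated grids fill $[-1,t]$ and $[-t,1]$. On their overlap the step is $h/2$. Hence, for a bounded piecewise continuous density on $[-1,1]$,

$$\limsup_{k\to\infty}4^kD_k(p)\le\frac{(1+t)^2}{12}\Big(1+3\int_{|x|>t}p\Big). \tag{3}$$

**Flatness is needed in Theorem 1.** If $p$ is continuous and $p(1)+p(-1)<1/3$, expanding (3) at $t=1$ gives a value below $1/3$ for $t$ close to $1$.

**Monotonicity is needed in Theorem 3.** Let $p=8b$ on $|x|\le t$ and $p=b$ on $t<|x|\le1$, where $b=1/(2+14t)$. Then (1) and the right side of (3) both equal $2b(1+t)^3/3$.

## 5. Gaussian values with bounded range

The networks in [1] normalize their activations and restrict them to $[-d,d]$. Consider the Gaussian truncated to this range and rescaled, so that $p_d(x)\propto e^{-d^2x^2/2}$ on $[-1,1]$.

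Its Lipschitz constant is $O(d^2)$ as $d\to0$. For $d\ge2$ we have $p_d(\pm1)\le p_2(1)<0.114$. Theorems 1, 3 and 5, together with (3), give:

| Range | Error constants |
|---|---|
| every $d>0$ | $L(p_d)<Q(p_d)\le1/3$ |
| sufficiently small $d$ | $L(p_d)<Q(p_d)=1/3$ |
| $d\ge2$ | $L(p_d)<Q(p_d)<1/3$ |

The strict gap to Lloyd's constant also holds when the values are clipped instead of truncated. The two endpoint atoms can only add error, and they do not enter (1).

## 6. Conclusion

At high resolution, no choice of scalars beats the fixed-point constant on a nearly flat density, and none reaches Lloyd's constant under the assumptions of Theorem 3. These bounds concern quantization error as $k$ grows. They do not predict accuracy at two or three bits, and we have not estimated the constants numerically. The unrestricted Gaussian constant and the sharp flatness threshold remain open.

## Appendix A. Nearly flat densities

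All implied constants in this appendix are absolute. In proving Proposition 2 we may assume that $\delta$ is below a small absolute constant, since otherwise the claim is trivial. Note that $\rho\ge1/n$.

For a 1-Lipschitz $\psi$ with $|\psi|\le1$, a Riemann sum gives

$$\mathbb E[u\psi(S)]=\mathbb E\psi(U)+O(\rho). \tag{4}$$

Also, for $0<t\le1$,

$$\mathbb P(|S|>1)\le\delta,\qquad \mathbb P(S>1-t)\ge t/4-\delta/2. \tag{5}$$

The first bound holds because $u=0$ when $|S|>1$. The second follows from $\mathbb E[u;\,S>1-t]\ge t/2-\rho$ and $u\le2+(u-1)^2$.

### A.1. There are few large scalars

**Lemma 6.** *Let $T=\{i:v_i\ge2\delta^{2/3}\}$ and $\sigma^2=\sum_{i\notin T}v_i^2$. Then $\sum_{i\in T}v_i=O(1)$ and $\sigma^2\le\delta$.*

*Proof.* Let $\delta^{2/3}\le t\le1$ and $m(t)=\lceil11\ln(16/t)\rceil$. Suppose there are $m(t)$ disjoint blocks of coordinates, each with $\sum v_i^2\ge4t^2$. By (2), the probability that no block has signed sum at most $-t$ is at most $(29/32)^{m(t)}\le t/16$.

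If $S>1-t$ and a given block has sum at most $-t$, then flipping the block gives $S>1$. For each block this event therefore has probability at most $\delta$. By (5),

$$t/4-\delta/2\le t/16+m(t)\delta.$$

This is impossible for small $\delta$, so no such blocks exist.

In particular, fewer than $m(t)$ scalars are at least $2t$. All scalars are at most $1$, since otherwise $\mathbb P(|S|>1)\ge1/2$. Summing $4t\,m(t)$ over the ranges $[2t,4t)$ with $t=2^r\delta^{2/3}\le1$ proves the first claim.

Now take $t=\delta^{2/3}$. Group the coordinates outside $T$ greedily into blocks of variance in $[4t^2,8t^2)$, leaving a remainder of variance below $4t^2$. Then

$$\sigma^2\le8t^2m(t)=O\big(\delta^{4/3}\log(1/\delta)\big)\le\delta.\qquad\blacksquare$$

### A.2. Flipping adjacent pairs

Let $G=\{j:|u_j-1|\le1/4\}$. Then $n\notin G$, and

$$\mathbb P(G^c)\le16\delta,\qquad\mathbb E[|u-1|;G^c]\le4\delta.$$

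Write $S=X+Y$, where $X$ is the sum over $T$. For $j\in G$ define

$$A_j=\{i\in T:s_i^j=s_i^{j+1}\},\qquad z_j=\frac{X(s^j)+X(s^{j+1})}2,\qquad d_j=\frac{X(s^{j+1})-X(s^j)}2.$$

Then $z_j=\sum_{i\in A_j}v_is_i^j$. Moreover,

$$d_j=\frac{u_j}n-\frac{Y(s^{j+1})-Y(s^j)}2,\qquad x_j-z_j=Y(s^j)-d_j.$$

Since $\mathbb EY^2\le\delta$ and $j\mapsto j+1$ is injective,

$$\mathbb E[d^2;G]=O(\delta),\qquad\mathbb E[(S-z)^2;G]=O(\delta). \tag{6}$$

For $A\subseteq T$, let $m_\psi(A)$ be the mean of $\psi(\sum_{i\in A}v_i\varepsilon_i)$ over independent uniform signs $\varepsilon_i$.

**Lemma 7.** *If $|F|\le1$ on $[3/4,5/4]$ and $\psi$ is $B$-Lipschitz on $[-\sum_Tv_i,\sum_Tv_i]$, then*

$$\mathbb E\big[F(u)\,(\psi(z)-m_\psi(A));\,G\big]=O(B\delta).$$

*Proof.* For a fixed set $A$, revealing its signs in order gives the martingale decomposition

$$\psi\Big(\sum_{i\in A}v_is_i\Big)-m_\psi(A)=\sum_{i\in A}s_ic_i.$$

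Here $|c_i|\le Bv_i$, and $c_i$ depends only on $A$ and the signs in $A$ preceding $i$.

Fix $i\in T$ and put $G_i=\{j\in G:i\in A_j\}$. Let $\pi(j)$ be the index of the vector obtained by flipping coordinate $i$ of $s^j$. Let $G_i'$ consist of those $j\in G_i$ for which $\pi(j)\in G$ and $\pi(j+1)=\pi(j)+1$.

The involution $\pi$ maps $G_i'$ to itself. On this set it preserves $u$, $A$ and $c_i$, and reverses $s_i$. Hence $F(u)s_ic_i$ sums to zero over $G_i'$.

Suppose $j\in G_i$ and both $\pi(j)$ and $\pi(j)+1$ lie in $G$. Then

$$0<x_{\pi(j+1)}-x_{\pi(j)}=\frac{2u_j}{n}\le\frac5{2n},\qquad x_{\pi(j)+2}-x_{\pi(j)}\ge\frac3n.$$

This forces $\pi(j+1)=\pi(j)+1$. Therefore $\mathbb P(G_i\setminus G_i')\le32\delta$, and coordinate $i$ contributes at most $32Bv_i\delta$ in absolute value. Sum over $i$ using Lemma 6. $\blacksquare$

### A.3. Proof of Proposition 2

We first show that adjacent sign vectors agree on nearly all of the variance. We compute a second moment in two ways, in the spirit of the Erdős–Moser bound for distinct subset sums [12].

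Put $V_T=\mathbb EX^2$ and $\beta_j=\sum_{i\in T\setminus A_j}v_i^2$. Lemma 7 with $F=1$ and $\psi(x)=x^2$ gives

$$\mathbb E[z^2;G]=\mathbb E[V_T-\beta;G]+O(\delta).$$

On the other hand, $z_j^2=\frac12\big(X(s^j)^2+X(s^{j+1})^2\big)-d_j^2$. Since $X=O(1)$ and $\mathbb P(G^c)=O(\delta)$, (6) gives $\mathbb E[z^2;G]\ge V_T-O(\delta)$. Hence

$$\mathbb E[\beta;G]=O(\delta). \tag{7}$$

Let $\bar\phi=\mathbb E\phi(S)$. By (4),

$$\bar\phi-\mathbb E\phi(U)=\mathbb E[(1-u)(\phi(S)-\bar\phi)]+O(\rho).$$

The set $G^c$ contributes $O(\delta)$. On $G$ write

$$\phi(S)-\bar\phi=[\phi(S)-\phi(z)]+[\phi(z)-m_\phi(A)]+[m_\phi(A)-\bar\phi].$$

The middle term contributes $O(\delta)$, by Lemma 7 with $F(u)=1-u$. The other two are bounded in absolute value by $|S-z|$ and $\sqrt{\beta+\sigma^2}$. By (6), (7) and Cauchy–Schwarz, each contributes $O(\sqrt\delta\cdot\sqrt\delta)$. $\blacksquare$

### A.4. Proof of Theorem 1

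Take $c=1/(8K)$. Put $\phi=2p-1$ on $[-1,1]$, and extend it continuously by constants. It is $2c$-Lipschitz and $\mathbb E\phi(U)=0$, so $|\phi|\le4c\le1/2$. Proposition 2 gives $|\mathbb E\phi(S)|\le\delta/2$.

Fixed point has $n^2D=1/3+O(1/n)$, which proves the upper bound. For the lower bound we may assume $n^2D(v)\le1$. Since $p\ge1/4$ on $[-1,1]$, we have $D(v)\ge\rho^3/48$, so $\rho=O(n^{-2/3})$.

A gap of length $g$ inside $[-1,1]$ contributes $(1+O(\rho))p(x_j)g^3/12$ to the error. Thus

$$\mathbb E[(1+\phi(S))u^3]\le(1+O(\rho))\,3n^2D(v).$$

For $u\ge0$,

$$u^3-3u+2=(u-1)^2(u+2)\ge2(u-1)^2. \tag{8}$$

Using (4) and $1+\phi\ge1/2$, we obtain

$$\mathbb E[(1+\phi(S))u^3]\ge1-2\mathbb E\phi(S)+\mathbb E(u-1)^2-O(\rho)\ge1-O(\rho).\qquad\blacksquare$$

## Appendix B. General densities

Let $p$ have finitely many discontinuities and a finite moment of order above two. By Hölder's inequality, $\lambda=p^{1/3}/\int p^{1/3}$ is a density. In this appendix and the next, redefine

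$$u_j=n\int_{x_j}^{x_{j+1}}\lambda\quad(j<n),\qquad u_j=0\quad(j\ge n).$$

Lemmas 8–10 concern a sequence of quantizers with $k\to\infty$ and

$$\limsup n^2D(v)\le L(p). \tag{9}$$

The first is a form of the classical point density argument; compare [8, Section 7].

**Lemma 8.** *$\mathbb E|u-1|\to0$, and $S$ converges in distribution to $\lambda$.*

*Proof.* Let $H$ be a finite union of compact intervals near which $p$ is continuous and positive. Since $D(v)\to0$, the gaps meeting $H$ eventually cover it and have lengths $o(1)$. Put $\tilde u_j=u_j$ for these gaps and $\tilde u_j=0$ otherwise.

Each such gap contributes $(1+o(1))L(p)\tilde u_j^3/n^3$ to $D(v)$, and $\mathbb E\tilde u\ge\lambda(H)$. By (8),

$$2\mathbb E(\tilde u-1)^2\le(1+o(1))\frac{n^2D(v)}{L(p)}-1+3(1-\lambda(H)). \tag{10}$$

Also $u\ge\tilde u$ and $\mathbb E(u-\tilde u)\le1-\lambda(H)$. Letting $\lambda(H)\to1$ proves the first claim.

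Let $\Lambda$ be the distribution function of $\lambda$. Summing $u_j$ over the gaps on either side of $x$ gives $\mathbb P(S\le x)\le\Lambda(x)+o(1)$ and $\mathbb P(S>x)\le1-\Lambda(x)+o(1)$. $\blacksquare$

The next proof uses the smallest case of Plotkin's argument [13]: in each coordinate, two of any three sign vectors agree.

**Lemma 9.** *Suppose $v_i\to a$ for a fixed $i$. If $\lambda$ is continuous at $x$ and $x\pm2a$, and $\lambda(x)>0$, then at least one of the two numbers $2\lambda(x\pm2a)/\lambda(x)$ is a positive integer.*

*Proof.* Fix an integer $R\ge2$ exceeding both numbers by at least $1$. By Lemma 8 there are $\epsilon_k\to0$ such that all but $o(n)$ indices satisfy $|u_{j+t}-1|\le\epsilon_k$ for $0\le t<R$. Call their sign vectors regular.

Flipping coordinate $i$ is a bijection, and each neighborhood of $x$ contains $\Omega(n)$ levels. We can therefore choose $j=j(k)$ so that $x_j\to x$ and $s^j$, $s^{j+1}$ and their flips are all regular.

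Two of $s^j,s^{j+1},s^{j+2}$ agree at $i$. Along a subsequence they are a fixed number $l\in\{1,2\}$ of places apart, and the distance $r>0$ between their levels satisfies $nr\lambda(x)\to l$.

Flip both vectors. Along a further subsequence, their levels tend to one point $y\in\{x-2a,x+2a\}$, and they are still $r$ apart. The integral of $n\lambda$ between them tends to $l\lambda(y)/\lambda(x)\le R-1$.

This integral is a sum of $l'\ge1$ consecutive values of $u$, starting at a regular index. Hence $l'<R$ eventually, and the integral is $l'+o(1)$. So $l\lambda(y)/\lambda(x)$ is a positive integer. Multiply by $2/l$. $\blacksquare$

**Lemma 10.** *If $p$ is strictly monotone on some interval, then $v_1\to0$ and $\lambda$ is a centered Gaussian density of variance $\lim V$.*

*Proof.* By (2) and Lemma 8, $V$ is bounded. Every subsequence has a further subsequence along which $V\to V_\infty$ and $v_i\to a_i$ for each $i$. Here $\sum a_i^2\le V_\infty$.

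Choose $x$ inside an interval on which $\lambda$ is continuous, positive and strictly monotone. For small $a>0$, both numbers in Lemma 9 are close to $2$ but different from $2$. Since $a_i\to0$, only finitely many $a_i$ are nonzero, say $m$ of them.

Now $v_{m+1}\to0$. By the central limit theorem, $\lambda$ is the law of $\sum_{i\le m}a_is_i$ plus an independent centered Gaussian of variance $V_\infty-\sum a_i^2$. This variance is positive because $\lambda$ has no atoms. So at its continuity points, $\lambda$ agrees with a positive real-analytic density $f$.

Suppose $m\ge1$. By Lemma 9, for some sign and some positive integer $l$,

$$2f(x\pm2a_1)=lf(x)$$

holds for uncountably many $x$, and hence for all $x$. Integration gives $l=2$. Then $f$ is periodic, which is impossible for a density. Thus $m=0$ along every such subsequence. $\blacksquare$

**Proof of Theorem 3.** If the conclusion fails, some sequence satisfies (9). By Lemma 10, $p\propto\lambda^3$ is a centered Gaussian. $\blacksquare$

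## Appendix C. The Gaussian density

Write $M=M(v)$ and $\eta=\max\{0,\,n^2D(v)/L(p)-1\}$. If Theorem 4 fails, there is a sequence with $k\to\infty$ and

$$\eta\min\{\sqrt k,M\}\to0. \tag{11}$$

Then (9) holds. Here $\lambda(x)=e^{-x^2/6}/\sqrt{6\pi}$, so Lemma 10 gives $v_1\to0$ and $V\to3$. Below, $k$ is sufficiently large.

**Few indices are irregular.** Take $H=[-k^{1/4},k^{1/4}]$. Within distance $1$ of $H$ we have $p\ge e^{-\sqrt k}$. An interval there of length $2^{-k/2}$ without levels would contribute at least $e^{-\sqrt k}2^{-3k/2}/12\gg4^{-k}$ to the error.

The gaps meeting $H$ therefore cover it and have length at most $2^{-k/2}$. The relative variation of $p$ on each is $O(1/k)$, and $1-\lambda(H)=O(1/k)$. The derivation of (10) gives $\mathbb E(\tilde u-1)^2=O(\eta+1/k)$.

Call $s^j$ **regular** if $|u_{j+t}-1|\le0.005$ for $t=0,1,2$. The fraction $b$ of irregular vectors satisfies

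$$b=O(\eta+1/k). \tag{12}$$

**Admissible pairs.** For an ordered pair $(s,s')$, let $A$ be the set of all coordinates where the vectors agree. Put

$$r=S(s')-S(s),\qquad z=\sum_{i\in A}v_is_i,\qquad\tau=\sum_{i\in A}v_i^2.$$

Thus $z$ is the midpoint of the two levels. Call the pair **admissible** if $\tau\ge V/3$ and $|n\lambda(0)r-l|\le0.015$ for some $l\in\{1,2\}$. Flipping a coordinate of $A$ preserves admissibility.

We claim that an admissible pair with $s=s^j$ regular and $|z|\le0.6$ satisfies

$$s'=s^{j+l}\quad\text{and}\quad|z|<0.4. \tag{13}$$

Indeed, the integral of $n\lambda$ between its levels is

$$w=n\lambda(0)r\,e^{-z^2/6}+o(1)\in[0.92\,l,\ 1.02\,l].$$

It is also a sum of consecutive values of $u$ starting at $j$. Regularity forces exactly $l$ terms. Consequently $0.995\,l\le w\le1.015\,l\,e^{-z^2/6}+o(1)$, so $z^2\le0.12+o(1)$. This proves (13).

Let $\mathcal F$ be the family of admissible pairs with $s$ regular and $|z|\le0.6$. By (13), each vector is the first member of at most two of them.

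There are $\Omega(n)$ indices $j$ with $|x_j|\le0.1$ and $s^j,s^{j+1}$ regular. For such a $j$, all three increasing pairs among $s^j,s^{j+1},s^{j+2}$ have $1\le e^{z^2/6}<1.002$, so they meet the condition on $r$. Their values of $\tau$ sum to at least $V$, so one of them lies in $\mathcal F$. A pair arises from at most two indices. Hence $|\mathcal F|=\Omega(n)$.

**First bound on $b$.** For every pair,

$$z^2-\tau=\sum_{i\in A}v_is_i(z-v_is_i).$$

Sum this identity over $\mathcal F$. The $i$-th term has absolute value at most $v_i$, and it changes sign when coordinate $i$ is flipped. The flipped pair is admissible and has midpoint at most $0.4+2v_1\le0.6$ in absolute value. It therefore lies in $\mathcal F$ unless its first member is irregular.

For each $i$, at most $2bn$ terms fail to cancel. Thus

$$(V/3-0.16)|\mathcal F|\le2bn\sum_iv_i\le2bn\sqrt{kV},$$

which gives $b=\Omega(k^{-1/2})$.

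**Second bound on $b$.** Partition all admissible pairs according to $s'-s$. Within a class, the signs on $A$ are free. So $z$ is a random signed sum with terms $o(1)$ and variance in $[V/3,V]$.

By the Berry–Esseen theorem, at least a fixed positive fraction of every class has $0.4\le|z|\le0.6$. These $\Omega(n)$ pairs have irregular first members, by (13). Given the first member, the second level lies in one of two intervals of length $0.03\sqrt{6\pi}/n<1/n$. Hence $2Mbn=\Omega(n)$.

Together, the two bounds give $b=\Omega(1/\min\{\sqrt k,M\})$. This contradicts (11) and (12). $\blacksquare$

## Appendix D. Existence of the limit

Let $Q=\liminf4^kD_k(p)\le1/3$, and take a sequence with $n^2D(v)\to Q$. Fix $0<\ell<1$. Put $w=(1+\ell)v$ and $I=[-1-\ell,1+\ell]$, and let $C$ be the set of levels of $w$.

Let $\gamma(y)$ be the length of the component of $I\setminus C$ containing $y$. Since $p$ is bounded below on $[-1,1]$, the component lengths $g$ satisfy $\sum g^3=O(n^{-2})$. Hence $\max g\to0$ and

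$$\int_I\gamma^3=\sum g^4=o(n^{-2}). \tag{14}$$

Fix a member of the sequence with $\max g<\ell/2$. For large $m$, put $h=2^{1-m}\ell$. Define a $(k+m)$-bit quantizer $v'$ by the scalars

$$h\lfloor w_i/h\rfloor+2^{-m}w_i\quad(1\le i\le k),\qquad h/2,\ h,\ \dots,\ 2^{m-2}h.$$

Each $y\in C$ yields a grid of step $h$ that is congruent to $h/2+2^{-m}y$ modulo $h$. As $m\to\infty$, this grid fills $(y-\ell,y+\ell)$.

Put $W_x=C\cap(x-\ell,x+\ell)$. For $x\in[-1,1]$ outside the finite set $C\pm\ell$, the new levels near $x$ eventually coincide with

$$h/2+2^{-m}(W_x+2\ell\mathbb Z).$$

Every point of $[-1,1]$ is within $h$ of a new level, so the exceptional points do not affect the limit. Averaging over periods gives $4^mD(v')\to\int p(x)E(x)\,dx$, where $E(x)$ is the mean squared distance to $W_x+2\ell\mathbb Z$ over one period.

A period consists of the gaps of $W_x$ and one gap joining its two ends. Therefore, for almost every $x\in[-1,1]$,

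$$E(x)\le\frac1{2\ell}\int_{x-\ell}^{x+\ell}\operatorname{dist}(y,C)^2\,dy+\frac{(\gamma(x-\ell)+\gamma(x+\ell))^3}{24\ell}.$$

By uniform continuity and positivity, $p(x)\le(1+\omega(\ell))\,p(y/(1+\ell))$ whenever $|x|\le1$ and $|x-y|\le\ell$, where $\omega(\ell)\to0$ as $\ell\to0$. Integrating and using (14),

$$\limsup_{k'\to\infty}4^{k'}D_{k'}(p)\le(1+\omega(\ell))(1+\ell)^3\,n^2D(v)+o(1).$$

Let $k\to\infty$ along the sequence, and then let $\ell\to0$. The right side tends to $Q$. $\blacksquare$
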